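# Lower bounds on the convergence of the variational composition for elliptic PDEs with singular coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric integrable matrix field $Q\ge I$, the variational composition of Pennanen, Revalski and Théra defines $-\operatorname{div}(Q\nabla\,\cdot)$ as a limit of Yosida approximations. We determine how slow this limit can be in dimension $N\ge2$, when the decreasing rearrangement of $|Q|$ is bounded by a given unbounded function $q\in L^p$, $p>2$. On a bounded Lipschitz domain, with data that are divergences of bounded fields, the worst energy error is an explicit function of $q$, up to a constant factor and a constant in an exponent. If $\int_0 dt/(t\sqrt{q(t)})<\infty$, the convergence can be arbitrarily slow, and the closure of the pointwise composition can fail to be maximal monotone although smooth functions are dense in the energy space. If arbitrary bounded open sets are allowed, arbitrarily slow convergence and nonmaximality occur for every such $q$.

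*Keywords:* Maximal monotone operator; Variational composition; Yosida regularization; Rate of convergence; Elliptic PDE

## 1. Introduction

In this paper $\Omega$ is a bounded open subset of $\mathbb R^N$ with $N\ge2$, the space $X=H_0^1(\Omega)$ carries the norm $\|u\|=\|\nabla u\|_2$, and $X^*=H^{-1}(\Omega)$. A *coefficient* is an integrable field $Q$ of symmetric matrices with $Q\ge I$ a.e. Multiplication by $Q$ is a maximal monotone operator $T$ on $L^2(\Omega;\mathbb R^N)$, which can be composed with the gradient in two ways. The *pointwise composition* $P=\nabla^*T\nabla$ is given by
$$\operatorname{dom}P=\{u\in X\mid Q\nabla u\in L^2\},\qquad Pu=-\operatorname{div}(Q\nabla u).$$
The *variational composition* $V=(\nabla^*T\nabla)_v$ of Pennanen, Revalski and Théra [11] is the graphical limit, as $\lambda\searrow0$, of the operators $-\operatorname{div}(Q_\lambda\nabla\,\cdot)$, where $Q_\lambda=(Q^{-1}+\lambda I)^{-1}$. It follows from [11, Theorems 4.1 and 6.1] that $V$ is maximal monotone, and that for each $u^*\in X^*$ the solutions $u_\lambda\in X$ of
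$$-\operatorname{div}(Q_\lambda\nabla u_\lambda)=u^*$$
converge to the solution $u$ of $Vu=u^*$.

These results give no rate of convergence. They also leave open whether $V$ is anything more than the closure $\overline P$, which by [11, Theorem 3.1] equals $V$ whenever it is maximal monotone. We answer both questions in terms of the size of $Q$.

A *size function* is an unbounded nonincreasing function $q:(0,1]\to[1,\infty)$ that belongs to $L^p(0,1)$ for some $p>2$. Writing $|Q|$ for the operator norm, we let $\mathcal Q(q)$ be the set of coefficients such that
$$\operatorname{meas}\{|Q|>q(t)\}\le t\qquad\forall t\in(0,1].$$
For $\alpha>0$ and $0<\lambda\le1$, put
$$\Lambda(t)=\int_t^1\frac{d\tau}{\tau\sqrt{q(\tau)}},\qquad \rho_\alpha(\lambda)=\sup_{0<t\le1}\ \min\{1,\lambda q(t)\}\,e^{-\alpha\Lambda(t)}.$$
We call $u^*$ *normalized* if $u^*=-\operatorname{div}F$ with $\|F\|_\infty\le1$, and we measure convergence by the *energy error* $\Delta(\lambda)=\langle u_\lambda-u,u^*\rangle$. Our main result is that, on a Lipschitz domain,
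$$c\,\rho_\beta(\lambda)\le\sup\{\Delta(\lambda)\mid Q\in\mathcal Q(q),\ u^*\text{ normalized}\}\le C\rho_\alpha(\lambda),\tag{1}$$
where the exponents $\alpha,\beta>0$ depend only on $\Omega$ and $p$. For instance, let $q(t)=\log^{2\gamma}(e/t)$ with $\gamma>0$. The worst error is of order $\lambda$ for $\gamma<1$, and it lies between two powers of $\lambda$ for $\gamma=1$. For $\gamma>1$ a single coefficient, lying in every $L^p$ with $p<\infty$, can make the convergence slower than any prescribed rate.

On Lipschitz domains we also show that $V=\overline P$ for all $Q\in\mathcal Q(q)$ exactly when $\Lambda(0)=\infty$. The counterexample has no Lavrentiev gap. The obstruction is an infinite-dimensional space of solutions in $H^1_0$ with infinite energy. On general open sets, which [11] allows, no size function gives either a rate or the equality $V=\overline P$.

García and Lassonde [6] proved that a variational composition is always a representable extension of the pointwise one. For the present operator, the closest earlier work concerns the density of smooth functions in the energy space. For scalar weights $a\ge1$, Zhikov [16] proved density when $\liminf n^{-2}\|a\|_{L^n}<\infty$, which corresponds to $\gamma=1$ above; see also [2]. Counterexamples to density appear in [15] and, with Cantor sets, in [3]. These results concern functions of finite energy and do not estimate $u_\lambda-u$. Under exponential integrability, Iwaniec and Sbordone [7] obtained higher integrability of the energy, and Surnachev [14] obtained uniqueness for skew-symmetric perturbations of the Laplacian. The pathological solutions of [8,13] have bounded coefficients and lie outside $H^1$. The condition $\Lambda(0)=\infty$ is an analogue of Carleman's condition for the Stieltjes moment problem; compare [10].

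Section 2 collects the tools. In Section 3 we prove the upper bound by integrating over the levels of a Lipschitz truncation, a device used in [9,14]. Section 4 contains the lower bounds. They rest on nested rectangles in the manner of Ponomarev [12], filled with a variant of Zhikov's checkerboard [15,3]. Section 5 compares $P$ with $V$, and Section 6 treats general open sets.

## 2. Preliminaries

Let $W$ be the Hilbert space of those $w\in X$ for which $\|w\|_W^2=\int\nabla w\cdot Q\nabla w$ is finite. By [11, Theorem 6.1 and Corollary 6.1], $u=V^{-1}u^*$ is the unique element of $W$ with
$$\int\nabla w\cdot Q\nabla u=\langle w,u^*\rangle\qquad\forall w\in W.$$
In particular $V^{-1}:X^*\to X$ is bounded and linear, and $-\operatorname{div}(Q\nabla u)=u^*$ in the sense of distributions.

Fix $u^*$. For $M=Q$, or for a bounded and uniformly positive definite symmetric field $M$, set
$$\mathcal E(M)=\max_{w\in X}\Big\{2\langle w,u^*\rangle-\int\nabla w\cdot M\nabla w\Big\}=\langle u_M,u^*\rangle,$$
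where $u_M$ is the maximizer. Thus $\Delta(\lambda)=\mathcal E(Q_\lambda)-\mathcal E(Q)$, which is nondecreasing in $\lambda$. For bounded $M$ we have the dual principle
$$\mathcal E(M)=\min\Big\{\int\sigma\cdot M^{-1}\sigma\ \Big|\ \sigma\in L^2,\ -\operatorname{div}\sigma=u^*\Big\},\tag{2}$$
with minimizer $M\nabla u_M$.

The first lemma relates the energy error to the error in norm.

**Lemma 2.1.** *For normalized $u^*$ and $0<\lambda\le1$,*
$$\Delta(\lambda)\ge\int\nabla u\cdot(Q-Q_\lambda)\nabla u,\qquad \tfrac12\|u_\lambda-u\|^2\le\Delta(\lambda)\le|\Omega|^{1/2}\|u_\lambda-u\|.$$

**Proof.** Since $\int\nabla u\cdot Q_\lambda\nabla u_\lambda=\langle u,u^*\rangle$, expanding the square gives
$$\Delta(\lambda)=\int\nabla(u_\lambda-u)\cdot Q_\lambda\nabla(u_\lambda-u)+\int\nabla u\cdot(Q-Q_\lambda)\nabla u.$$
Both lower bounds follow from $\frac12I\le Q_\lambda\le Q$. The upper bound follows from $\Delta(\lambda)=\int F\cdot\nabla(u_\lambda-u)$. □

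**Lemma 2.2.** *Let $\mathcal N$ be the space of $z\in X$ such that $\int\nabla z\cdot Q\nabla w=0$ for all $w\in\operatorname{dom}P$. Then $\overline P$ is maximal monotone if and only if $\overline P=V$, and this holds if and only if $\mathcal N=\{0\}$.*

**Proof.** Clearly $P\subset V$. As $V^{-1}$ is bounded, the graph of $\overline P$ consists of the pairs $(V^{-1}u^*,u^*)$ with $u^*\in\operatorname{cl}\operatorname{rge}P$. Finally, $\mathcal N$ is the annihilator of $\operatorname{rge}P$. □

We will use the Lipschitz truncation of Acerbi and Fusco [1], with zero boundary values; see [5] or [14, Section 5].

**Theorem 2.1.** *Let $\Omega$ be Lipschitz, let $z\in X$ be extended by zero, and let $m$ be the uncentered maximal function of $|\nabla z|$. For each $\tau>0$ there is a Lipschitz function $z_\tau$, vanishing on $\partial\Omega$, such that $|\nabla z_\tau|\le C(\Omega)\tau$ and $\nabla z_\tau=\nabla z$ a.e. on $\Omega\cap\{m\le\tau\}$.*

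Recall also that $|\nabla z|\le m$ a.e., that $m\in L^2$, and that Vitali's covering lemma gives
$$\tau\operatorname{meas}\{m>\tau\}\le C\int_{\{m>\tau\}}|\nabla z|.\tag{3}$$

## 3. An upper bound on Lipschitz domains

In this section $\Omega$ is Lipschitz, $q\in L^p$ is a size function, $Q\in\mathcal Q(q)$, and $a=|Q|$. Choose $\nu\in(1,2)$, depending only on $p$, so that $\mu=1-1/p-1/\nu>0$, and let $\kappa=2/\mu$. The norms $\|a\|_p$ are bounded over $\mathcal Q(q)$, so we may fix $t_0\in(0,1]$ with $\|a\|_p\,t_0^\mu\le1$ on this class. For $s\ge0$ put
$$b(s)=q(t_0e^{-\kappa s}),\qquad H(s)=\int_0^s b^{-1/2}=\frac{\Lambda(t_0e^{-\kappa s})-\Lambda(t_0)}{\kappa}.$$
The function $b$ is nondecreasing and $b\ge1$. Hölder's inequality gives
$$\int_{\{a>b(s)\}}a|f|\le e^{-2s}\|f\|_\nu.\tag{4}$$

The following stability estimate does not require $z$ to have finite energy.

**Proposition 3.1.** *There are $\delta\in(0,\frac14]$ and $C$, depending only on $\Omega$ and $p$, with the following property. If $z\in X$, $G\in L^1(\Omega;\mathbb R^N)$ and $\operatorname{div}(Q\nabla z)=\operatorname{div}G$ in distributions, then*
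$$\|\nabla z\|_\nu\le C\big(e^{-\delta H(L)}\|\nabla z\|_2+e^L\|G\|_1\big)\qquad\forall L\ge0.$$

**Proof.** By homogeneity we may assume $\|\nabla z\|_\nu=1$. The constants below do not depend on $\delta\le\frac14$. Put $h=\nabla z\cdot Q\nabla z$, so that
$$|\nabla z|^2\le h\le am^2,\qquad |Q\nabla z|\le\sqrt{ah}.$$
Since $Q\nabla z$ and $G$ are integrable, we may test the equation with $z_\tau$ for $\tau=e^s$. With $D_s=\{m>e^s,\ a\le b(s)\}$, this and (4) give
$$\int_{\{m\le e^s\}}h\le Ce^s\|G\|_1+Ce^{-s}+Ce^s\sqrt{b(s)}\int_{D_s}\sqrt h.\tag{5}$$

Let $\chi=e^{-\delta H}$ on $[0,L]$, and extend it by the constants $1$ on the left and $\varepsilon=\chi(L)$ on the right. Set $\eta=\chi-\varepsilon$ and $\xi=\log m$, and define
$$A=\int_\Omega\eta(\xi)^2h,\qquad B=\int_\Omega\chi(\xi)^2m^2.$$
Both are finite, the first because $\eta(\xi)=0$ where $m\ge e^L$. Multiplying (5) by $-(\eta^2)'=2\delta\eta\chi/\sqrt b$ and integrating over $(0,L)$, we obtain
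$$A\le Ce^L\|G\|_1+C\delta+C\delta\int_0^Le^s\int_{D_s}\chi(s)\eta(s)\sqrt h\,dx\,ds.\tag{6}$$

On $D_s$ we have $s<\xi$, and
$$\chi(s)\le e^{\delta(\xi-s)}\chi(\xi),\qquad \eta(s)\le\eta(\xi)+\frac{\delta(\xi-s)\chi(s)}{\sqrt{b(s)}},\qquad \sqrt h\le\sqrt{b(s)}\,m.$$
Therefore
$$\chi(s)\eta(s)\sqrt h\le e^{(\xi-s)/2}\Big[\chi(\xi)\eta(\xi)\sqrt h+\delta(\xi-s)\chi(\xi)^2m\Big].$$
Since $\int_{-\infty}^\xi e^se^{(\xi-s)/2}(1+\xi-s)\,ds=6m$, the last term of (6) is at most $C\delta(\sqrt{AB}+\delta B)$. Hence
$$A\le C\big(e^L\|G\|_1+\delta+\delta^2B\big).\tag{7}$$

Next, the derivative of $\chi(s)^2e^{2s}$ is at most $2\chi(s)^2e^{2s}$. By (3),
$$B\le2\int_{\mathbb R}\chi(s)^2e^{2s}\operatorname{meas}\{m>e^s\}\,ds\le C\int_\Omega|\nabla z|\int_{-\infty}^\xi\chi(s)^2e^s\,ds\,dx\le C\int_\Omega\chi(\xi)^2m|\nabla z|.$$
The Cauchy–Schwarz inequality yields
$$B\le C\int_\Omega\chi(\xi)^2|\nabla z|^2\le C\big(A+\varepsilon^2\|\nabla z\|_2^2\big).$$
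For small $\delta$, this and (7) imply
$$B\le C\big(e^L\|G\|_1+\delta+\varepsilon^2\|\nabla z\|_2^2\big).\tag{8}$$

On the other hand, if $2\delta\le2-\nu$, then $\chi(\xi)^2m^2\ge\min\{m^2,m^\nu\}$. Fix $\tau_0\in(0,1]$ with $\tau_0^\nu|\Omega|\le\frac12$. Since $\int_\Omega m^\nu\ge1$,
$$B\ge\tau_0^{2-\nu}\int_{\Omega\cap\{m\ge\tau_0\}}m^\nu\ge\tfrac12\tau_0^{2-\nu}.$$
Decrease $\delta$ until the term $C\delta$ in (8) is at most half of this constant. Then one of $e^L\|G\|_1$ and $\varepsilon\|\nabla z\|_2$ is bounded below by a positive constant, which is the assertion. □

Taking $G=0$ and letting $L\to\infty$, we get the following.

**Corollary 3.1.** *If $\Lambda(0)=\infty$, then $V^{-1}u^*$ is the only distributional solution in $X$ of $-\operatorname{div}(Q\nabla u)=u^*$.*

We can now prove the upper bound in (1).

**Theorem 3.1.** *Let $\Omega$ be Lipschitz and let $q\in L^p$, $p>2$, be a size function. There are $\alpha=\alpha(\Omega,p)>0$ and $C=C(\Omega,p,q)$ such that*
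$$\Delta(\lambda)\le C\rho_\alpha(\lambda)$$
*for all $Q\in\mathcal Q(q)$, all normalized $u^*$, and all $\lambda\in(0,1]$.*

**Proof.** For $K\ge1$, let $Q^K$ be obtained from $Q$ by replacing the eigenvalues above $K$ by $K$. Let $u^K$ be the corresponding solution, and put
$$\sigma^K=Q^K\nabla u^K,\qquad d(K)=\mathcal E(Q^K)-\mathcal E(Q)\le|\Omega|.$$
Both $\|u\|$ and $\|u^K\|$ are at most $|\Omega|^{1/2}$. The function $z=u^K-u$ satisfies the equation of Proposition 3.1 with $G=(Q-Q^K)\nabla u^K$. If $b(L)\le K$, then $\|G\|_1\le Ce^{-2L}$ by (4). As $H(L)\le L$, it follows that
$$d(K)=\int F\cdot\nabla z\le Ce^{-\delta H(L)}.$$
With $\alpha=\delta/(2\kappa)$, we conclude that $d(K)\le Ce^{-2\alpha\Lambda(t)}$ whenever $q(t)\le K$. (For $t>t_0$ this is trivial.)

Write $\rho=\rho_\alpha(\lambda)\in[\lambda,1]$ and $K_0=\rho/\lambda\ge1$. For $1\le K\le1/\lambda$, let $t_K=\sup\{t\mid q(t)>K\}$. By continuity of $\Lambda$,
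$$d(K)\le Ce^{-2\alpha\Lambda(t_K)},\qquad \rho\ge\lambda Ke^{-\alpha\Lambda(t_K)}.$$
Thus
$$d(K)\le C\min\{1,K_0/K\}^2.\tag{9}$$

The field $\sigma^{2K}$ minimizes (2) for $M=Q^{2K}$, and $\sigma^K$ is admissible there. By orthogonality,
$$\frac{\|\sigma^K-\sigma^{2K}\|_2^2}{2K}\le\int\sigma^K\cdot(Q^{2K})^{-1}\sigma^K-\mathcal E(Q^{2K})\le\mathcal E(Q^K)-\mathcal E(Q^{2K})\le d(K).$$
Now let $K$ be the largest power of two not exceeding $1/\lambda$. Summing with the help of (9),
$$\|\sigma^K\|_2\le\|\sigma^1\|_2+C\sum_{j\ge0}2^{j/2}\min\{1,2^{-j}K_0\}\le C\sqrt{K_0}.$$
Since $Q_\lambda^{-1}\le(Q^K)^{-1}+\lambda I$, the dual principle and (9) give
$$\Delta(\lambda)\le d(K)+\lambda\|\sigma^K\|_2^2\le C\rho^2+C\rho\le C\rho.\qquad\square$$

## 4. Lower bounds

We construct a coefficient together with an exact solution. The building block is planar, with coordinates $y=(y_1,y_2)$. The symbol $\approx$ denotes comparability up to absolute constants.

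**Lemma 4.1.** *Let $r,n,\varphi>0$, $\tilde r\in\{r/2,r\}$, $0<\varepsilon\le\frac12$ and $\omega=\pm1$. Put*
$$r'=r/4,\qquad\varphi'=(1-\varepsilon)^\omega\varphi,\qquad R=[-\tilde r,\tilde r]\times[-r,r],\qquad R'=[-r',r']^2.$$
*On the frame $R\setminus R'$ there are a continuous piecewise affine map $(v,\psi)$ with*
$$(v,\psi)=\varphi\Big(\frac{y_1}{n\tilde r},\frac{\omega y_2}{r}\Big)\ \text{on }\partial R,\qquad (v,\psi)=\varphi'\Big(\frac{y_1}{nr'},\frac{\omega y_2}{r'}\Big)\ \text{on }\partial R',$$
*and a piecewise constant symmetric matrix $M$, such that the following hold with $\sigma=(\partial_2\psi,-\partial_1\psi)$ and an absolute constant $C_0\ge1$.*

*(a) $M\nabla v=\sigma$, $\ |\nabla v|\le C\varphi/(nr)$, $\ |\sigma|\le C\varphi/r$, and $\sigma\cdot\nabla v\approx\varepsilon\varphi^2/(nr^2)$.*

*(b) The eigenvalues of $M$ lie in $[n\varepsilon/C_0,\ C_0n/\varepsilon]$. On a part of the frame of area $\approx r^2$, called its lateral part, they are at least $n/(C_0\varepsilon)$.*

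**Proof.** Join corresponding corners of $R$ and $R'$, cut each of the four trapezoids along a diagonal, and interpolate affinely on the eight triangles. The two gradient bounds in (a) are immediate. Note that $\omega(\varphi-\varphi')\approx\varepsilon\varphi$.

The left and right trapezoids form the lateral part. Each of their triangles has a vertical side on $\partial R$ or $\partial R'$, so there
$$\partial_2v=0,\qquad\partial_1v=\frac{\varphi-\varphi'}{n(\tilde r-r')},\qquad\partial_2\psi\in\Big\{\frac{\omega\varphi}{r},\frac{\omega\varphi'}{r'}\Big\}.$$
On the other triangles,
$$\partial_1\psi=0,\qquad\partial_2\psi=\frac{\omega(\varphi-\varphi')}{r-r'},\qquad\partial_1v\in\Big\{\frac{\varphi}{n\tilde r},\frac{\varphi'}{nr'}\Big\}.$$
In both cases
$$\sigma\cdot\nabla v=\partial_1v\,\partial_2\psi\approx|\sigma||\nabla v|\approx\frac{\varepsilon\varphi^2}{nr^2}.$$
The ratio $|\sigma|/|\nabla v|$ is $\approx n/\varepsilon$ on the lateral part and $\approx n\varepsilon$ elsewhere. Define
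$$M=\frac{\sigma\otimes\sigma}{\sigma\cdot\nabla v}+\frac{|\sigma|}{|\nabla v|}\Big(I-\frac{\nabla v\otimes\nabla v}{|\nabla v|^2}\Big).$$
Then $M\ge0$ and $M\nabla v=\sigma$. The trace of $M$ is $\approx|\sigma|/|\nabla v|$, and its determinant is $|\sigma|(\sigma\cdot\nabla v)/|\nabla v|^3$. Hence both eigenvalues are $\approx|\sigma|/|\nabla v|$. □

We now iterate this block. Fix a size function $q$, and write $x=(y,y')\in\mathbb R^2\times\mathbb R^{N-2}$. After a translation, $\Omega$ contains the closure of $2Z_0\times2B$, where $Z_0=[-r_0,r_0]^2$ and $B$ is a ball of measure at most one centered at the origin. When $N=2$, everything involving $y'$ is to be omitted. Put
$$n_0=2C_0,\qquad r_j=4^{-j}r_0,\qquad\tau_j=32r_0^2\,8^{-j},$$
and take $r_0$ so small that $\tau_0\le1$ and $q(\tau_1)\ge n_0^2$. For $j\ge1$ define
$$n_j=\begin{cases}2n_{j-1}&\text{if }4n_{j-1}^2\le q(\tau_j),\\ n_{j-1}&\text{otherwise.}\end{cases}$$
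Then $n_j^2\le q(\tau_j)$ and $n_j\to\infty$. The sum of $1/n_j$ over all doubling steps is at most $1/n_0$. At any other step,
$$\frac1{n_j}\le\frac2{\sqrt{q(\tau_j)}}\le\Lambda(\tau_j)-\Lambda(\tau_{j-1}).\tag{10}$$
Together with $n_j^2\le q(\tau_j)$, this shows that $\sum1/n_j<\infty$ if and only if $\Lambda(0)<\infty$.

The construction has two free parameters: a sign $\omega$, and a set $\mathcal M$ of *marked* steps $j\ge1$. Let $\varepsilon_j=\frac12$ for $j\in\mathcal M$ and $\varepsilon_j=C_0/n_j$ otherwise. Set
$$\varphi_0=1,\qquad\varphi_j=(1-\varepsilon_j)^\omega\varphi_{j-1}.$$

Generation $j$ will consist of $n_j/n_0$ disjoint closed squares of side $2r_j$, with union $Z_j$. On each of them, a Lipschitz map $(v_j,\psi_j)$ defined on $\mathbb R^2$ will equal a constant plus
$$\varphi_j\Big(\frac{y_1}{n_jr_j},\frac{\omega y_2}{r_j}\Big).$$
For $j=0$, use this formula on the whole plane. At step $j$, cut each square of generation $j-1$ in half by a vertical line if $n_j=2n_{j-1}$, and leave it whole otherwise. On the boundary of each resulting rectangle $R$, the map $(v_{j-1},\psi_{j-1})$ is a constant plus the outer datum of Lemma 4.1 with $(r,n,\varphi)=(r_{j-1},n_j,\varphi_{j-1})$. Replace it in $R$ by the same constant plus the map of the lemma with $\varepsilon=\varepsilon_j$, extended affinely to $R'$. The squares $R'$ form generation $j$.

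This defines $M$ on the union $\Gamma_j$ of the frames of step $j$. Since $C_0/n_j\le\varepsilon_j\le\frac12$, we have $I\le M\le n_j^2I$ there. Put $M=I$ outside $Z_0$, and define
$$Q=\operatorname{diag}(M(y),I)\quad\text{on }Z_0\times B,\qquad Q=I\quad\text{elsewhere}.$$
We have $|Q|\le q(\tau_j)$ on $\Gamma_j\times B$, and $\bigcup_{i\ge j}\Gamma_i\subset Z_{j-1}$ has area at most $\tau_j$. Hence $Q\in\mathcal Q(q)$.

By Lemma 4.1(a),
$$\int_{Z_{j-1}}|\nabla v_j|^2\le C\frac{\varphi_j^2}{n_j},\qquad\int_{Z_{j-1}}|\nabla\psi_j|\le Cn_j\varphi_jr_j,\qquad\|v_j-v_{j-1}\|_\infty\le C\frac{\varphi_j}{n_j}.$$
We will always have
$$\sum_j\varphi_j^2/n_j<\infty.\tag{11}$$
Since $n_j\le2^jn_0$, this gives $n_j\varphi_jr_j\le C2^{-j/2}$. Thus $v_j\to v$ in $H^1_{\rm loc}$ and $\psi_j\to\psi$ in $W^{1,1}_{\rm loc}$. The field $\sigma=(\partial_2\psi,-\partial_1\psi)$ is divergence free on $\mathbb R^2$, and $M\nabla v-\sigma$ is zero a.e. in $Z_0$ and constant outside $Z_0$. Moreover,
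$$\int_{\Gamma_j}\nabla v\cdot M\nabla v\approx\varepsilon_j\varphi_j^2,\tag{12}$$
and the same holds for the integral over the lateral parts alone.

The marked steps serve to exclude a Lavrentiev gap.

**Lemma 4.2.** *If $\mathcal M$ is infinite, then $C_c^\infty(\Omega)$ is dense in $W$, and it is dense in $\operatorname{dom}P$ for the norm $\|Q\nabla w\|_2$.*

**Proof.** Let $k\in\{1,2\}$, and let $w\in X$ satisfy $\int\nabla w\cdot Q^k\nabla w<\infty$, where $Q^k$ now denotes the matrix power. Since $Q=I$ outside $Z_0\times B$, a smooth cutoff reduces the problem to functions $w$ supported in $2Z_0\times2B$.

Let $j\in\mathcal M$. For each frame $R\setminus R'$ of step $j$, let $\bar w_R(y')$ be the mean of $w(\cdot,y')$ over the frame. Let $\vartheta_R(y)\in[0,1]$ be a Lipschitz function equal to $1$ on $R'$ and to $0$ outside $R$, with $|\nabla\vartheta_R|\le C/r_j$. Put
$$w_j=w-\sum_R\vartheta_R\,(w-\bar w_R).$$
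For fixed $y'$, the upper block of $Q$ on the frame either equals $I$ or has all its eigenvalues $\approx n_j$. The lower block is $I$. Poincaré's inequality on the frame, for the $y$-derivatives, and Jensen's inequality, for the $y'$-derivatives, give
$$\int\nabla(w-w_j)\cdot Q^k\nabla(w-w_j)\le C\int_{Z_{j-1}\times\mathbb R^{N-2}}\nabla w\cdot Q^k\nabla w.$$
The right-hand side tends to zero as $j\to\infty$.

Finally, $\nabla_yw_j=0$ on $Z_j\times\mathbb R^{N-2}$, while $Q$ is bounded outside $Z_{j+1}\times B$ and $Z_{j+1}\subset\operatorname{int}Z_j$. The mollifications of $w_j$ therefore converge to $w_j$ in the required norm. □

Our main result is the following.

**Theorem 4.1.** *Let $\Omega$ be Lipschitz and let $q$ be a size function.*

*(a) If $\Lambda(0)=\infty$, there are $Q\in\mathcal Q(q)$, a normalized $u^*$ and $c>0$ such that*
$$\Delta(\lambda)\ge c\rho_\beta(\lambda)\qquad\forall\lambda\in(0,1],$$
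*where $\beta$ is an absolute constant.*

*(b) If $\Lambda(0)<\infty$, then for every positive function $\theta$ with $\theta(\lambda)\to0$ as $\lambda\searrow0$, there are $Q\in\mathcal Q(q)$ and a normalized $u^*$ such that $\Delta(\lambda)\ge\theta(\lambda)$ for all small $\lambda$.*

**Proof.** Take $\omega=1$. We take $\mathcal M=\emptyset$ in case (a), and an infinite set $\mathcal M$, specified below, in case (b). We have
$$\varphi_j/n_j\le\varepsilon_j\varphi_j\le\varphi_{j-1}-\varphi_j.$$
Hence (11) holds, $v$ is bounded on $Z_0$, and the sum of the energies (12) is finite.

Choose $\gamma\in C_c^\infty(\operatorname{int}2Z_0)$ equal to $1$ near $Z_0$, and $0\ne\zeta\in C_c^\infty(B)$. Put
$$w=\gamma(y)\zeta(y')v(y),\qquad F=Q\nabla w-(\zeta\sigma,0).$$
Then $w\in W$. On $Z_0\times B$ we have $F=(0,v\nabla\zeta)$, so $F$ is bounded on $\Omega$. Multiplying $w$ and $F$ by a constant, we may assume $\|F\|_\infty\le1$. As $(\zeta\sigma,0)$ is divergence free, $w$ is a distributional solution for $u^*=-\operatorname{div}F$. It follows that $w=V^{-1}u^*$, by Corollary 3.1 in case (a) and by Lemma 4.2 in case (b).

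We have $Q-Q_\lambda=\lambda Q(I+\lambda Q)^{-1}Q$. Lemma 2.1, Lemma 4.1(b) and (12) therefore give
$$\Delta(\lambda)\ge c\sum_{i\ge1}\min\{1,\lambda n_i/\varepsilon_i\}\,\varepsilon_i\varphi_i^2.\tag{13}$$

Part (a): Here $\sum\varepsilon_i=\infty$, so $\varphi_i\to0$. Since $\varepsilon_i\varphi_i^2\approx\varphi_{i-1}^2-\varphi_i^2$, summing over $i>j$ in (13) gives
$$\Delta(\lambda)\ge c\min\{1,\lambda n_j^2\}\,\varphi_j^2\qquad\forall j.$$
Given $t\in(0,1]$, let $i\ge1$ be the first index with $\tau_i\le t$, and let $j\ge i$ be the first index with $4n_j^2>q(\tau_i)$. Then $n_j^2\ge q(t)/4$. The steps $i+1,\dots,j$ are all doubling steps, so by (10),
$$\sum_{l\le j}\frac1{n_l}\le\frac1{n_0}+\Lambda(\tau_i)\le\Lambda(t)+C.$$
Since $1-\varepsilon\ge e^{-2\varepsilon}$ on $[0,\frac12]$, we get $\varphi_j^2\ge ce^{-4C_0\Lambda(t)}$. Taking the supremum over $t$ proves (a) with $\beta=4C_0$.

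Part (b): Choose $\mathcal M=\{j_1<j_2<\cdots\}$ so that the numbers $\lambda_k=1/n_{j_k}$ decrease strictly and $\theta\le8^{-k}$ on $(0,\lambda_k]$. Since $\sum1/n_j<\infty$, we have $\varphi_{j_k}\ge c2^{-k}$. For $\lambda\in[\lambda_{k+1},\lambda_k]$, the term $i=j_{k+1}$ of (13) gives $\Delta(\lambda)\ge c4^{-k}$. This exceeds $\theta(\lambda)$ when $k$ is large. □

**Corollary 4.1.** *The estimate (1) holds on $(0,1]$ for every bounded Lipschitz domain and every size function. In particular, the supremum in (1) tends to zero if and only if $\Lambda(0)=\infty$.*

**Proof.** If $\Lambda(0)=\infty$, then (1) follows from Theorems 3.1 and 4.1(a), and $\rho_\alpha(\lambda)\to0$. Suppose $\Lambda(0)<\infty$. If the supremum tended to zero, adding $\lambda$ to it would give a function $\theta$ contradicting Theorem 4.1(b). Being nondecreasing in $\lambda$, the supremum is thus bounded below by a positive constant, while $\rho_\beta\le1$. □

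The table gives some examples, with $s=\log(e/t)$. By Lemma 2.1, the error $\|u_\lambda-u\|$ lies between constant multiples of $\Delta(\lambda)$ and $\Delta(\lambda)^{1/2}$.

| $q(t)$ | Order of $\rho_\alpha(\lambda)$ |
|---|---|
| $s^{2\gamma}$, $0<\gamma<1$ | $\lambda$ |
| $k^2s^2$, $k\ge1$ | $\lambda^{\min\{1,\ \alpha/(2k)\}}$ |
| $s^2\log^2(es)$ | $(\log(e/\lambda))^{-\alpha}$ |
| $s^{2\gamma}$, $\gamma>1$ | $1$ |

## 5. The closure of the pointwise composition

In Section 4 the amplitudes $\varphi_j$ decreased toward the Cantor set $\bigcap Z_j$. Letting them increase produces solutions of infinite energy, and these separate $\overline P$ from $V$.

**Theorem 5.1.** *Let $\Omega$ be Lipschitz and let $q$ be a size function.*

*(a) If $\Lambda(0)=\infty$, then $V=\overline P$ for every $Q\in\mathcal Q(q)$.*

*(b) If $\Lambda(0)<\infty$, there is a $Q\in\mathcal Q(q)$ such that $C_c^\infty(\Omega)$ is dense in $W$, but $\overline P$ is not maximal monotone. The closure of $\operatorname{rge}P$ has infinite codimension in $X^*$, and the distributional solutions $z\in X$ of $\operatorname{div}(Q\nabla z)=0$ form an infinite-dimensional space.*

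**Proof.** Since $Q\in L^2$, we have $C_c^\infty(\Omega)\subset\operatorname{dom}P$. Every element of $\mathcal N$ is therefore a distributional solution of the homogeneous equation, and (a) follows from Corollary 3.1 and Lemma 2.2.

For (b), take $\omega=-1$, and choose $\mathcal M=\{j_1<j_2<\cdots\}$ so that $\sum_{j\ge j_k}1/n_j\le8^{-k}$. Then $1\le\varphi_j\le C2^k$ for $j<j_{k+1}$, so (11) holds. By Lemma 4.2, test functions are dense in $W$, and $\mathcal N$ coincides with the space of distributional solutions in $X$ of the homogeneous equation. It remains to show that this space has infinite dimension.

Fix a generation $j$ and a nonzero $\zeta\in C_c^\infty(B)$. For each square $D$ of this generation, choose $\gamma_D\in C_c^\infty(\operatorname{int}2Z_0)$ equal to $1$ near $D$ and to $0$ near the other squares. Put $w_D=\gamma_D\zeta v\in X$. The fields $M$ and $\sigma$ are bounded outside $Z_j$. Hence $Q\nabla w_D-(\gamma_D\zeta\sigma,0)$ belongs to $L^2$, and
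$$\operatorname{div}(\gamma_D\zeta\sigma,0)=\zeta\,\sigma\cdot\nabla\gamma_D$$
is bounded. Consequently $u_D^*=-\operatorname{div}(Q\nabla w_D)$ belongs to $X^*$, and $z_D=w_D-V^{-1}u_D^*$ belongs to $\mathcal N$.

By (12), each marked step after $j$ contributes at least $cn_0/n_j$ to the energy of $v$ in $D$. This energy is thus infinite. No nontrivial linear combination of the $w_D$ lies in $W$, whereas $V^{-1}u_D^*\in W$. The $z_D$ are therefore linearly independent, and $\dim\mathcal N\ge n_j/n_0\to\infty$. □

In particular, the finite-energy requirement in the uniqueness statement of [11, Corollary 6.1] cannot simply be discarded, even when $Q$ belongs to every $L^p$ with $p<\infty$ and there is no Lavrentiev gap.

## 6. General open sets

No regularity of $\Omega$ is assumed in [11]. We now show that, in this generality, no size function is strong enough, however slowly it grows. The domain will be perforated by holes of logarithmically small capacity, as in [4].

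We use a standard planar estimate. Let $D$ be a square of side $r$, and let $D'\subset D$ be a square or a disc with center $y_0$ and diameter $d\le r/3$. The means of $f\in H^1(D)$ over these sets satisfy
$$|f_{D'}-f_D|^2\le C\Big(\int_D\frac{|\nabla f(y)|}{d+|y-y_0|}\,dy\Big)^2\le C\log\frac rd\int_D|\nabla f|^2.\tag{14}$$

**Theorem 6.1.** *Let $N\ge2$, let $q$ be any size function, and let $\theta$ be a positive function with $\theta(\lambda)\to0$ as $\lambda\searrow0$. There are a bounded open set $\Omega\subset\mathbb R^N$, a scalar coefficient $Q=aI\in\mathcal Q(q)$, and a normalized $u^*\in C_c^\infty(\Omega)$ such that $\overline P$ is not maximal monotone and $\Delta(\lambda)\ge\theta(\lambda)$ for all small $\lambda$.*

**Proof.** Choose an increasing sequence $A_i\ge4^i$ such that $\theta\le4^{-i}$ on $(0,1/A_i]$. Then choose integers $1\le k_1<k_2<\cdots$ with $A_i\le q(9^{-k_i})$.

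Let $Y_0=[0,1]^2$ and $r_0=1$. Given a union $Y_k$ of $4^k$ squares of side $r_k$, divide each square into nine equal cells. At the center of each corner cell place a closed square of side
$$r_{k+1}=\begin{cases}\frac16r_k\exp(-4^k)&\text{if }k\in\{k_1,k_2,\dots\},\\[2pt] \frac16r_k&\text{otherwise.}\end{cases}$$
These squares form $Y_{k+1}$, and $|Y_{k+1}|\le|Y_k|/9$. For $k=k_i$, also place at the center of each square of $Y_k$ a closed disc, called a *hole*, of radius
$$\tfrac16r_k\exp(-4^k2^iA_i).$$
Let $\Omega'$ be $(-1,2)^2$ with $\bigcap Y_k$ and all the holes removed. This set is open. Put $\Omega=\Omega'\times(0,1)^{N-2}$, and define $a=a(y)$ to be $A_i$ on $Y_{k_i}\setminus Y_{k_{i+1}}$ and $1$ outside $Y_{k_1}$. Since $|Y_{k_i}|\le9^{-k_i}$, we have $aI\in\mathcal Q(q)$.

For $w\in W$, extended by zero, let $f(y)=\int w(y,y')\,dy'$, and let $\ell_k(w)$ be the mean of $f$ over $Y_k$. Averaging (14) over the squares of $Y_k$ gives
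$$|\ell_{k+1}(w)-\ell_k(w)|^2\le C4^{-k}\log\frac{r_k}{r_{k+1}}\int_{Y_k}|\nabla f|^2.$$
The right-hand side is at most $CA_i^{-1}\|w\|_W^2$ if $k=k_i$, and at most $C4^{-k}\|w\|_W^2$ for the other $k$. Hence $\ell=\lim\ell_k$ is a continuous linear functional on $W$. Since $f$ vanishes on the holes, (14) also gives
$$\ell_{k_i}(w)^2\le C2^iA_i\int_{Y_{k_i}\times(0,1)^{N-2}}|\nabla w|^2.\tag{15}$$
If $w\in\operatorname{dom}P$, the right-hand side is at most $C2^iA_i^{-1}\|a\nabla w\|_2^2$, which tends to zero. Thus $\ell$ vanishes on $\operatorname{dom}P$.

We next show that $\ell\ne0$. Around each hole of level $i$, take the radial function that equals $1$ on the hole, vanishes outside the disc inscribed in the central cell, and is affine in the logarithm of the radius in between. Let $p_i$ be the sum of these functions. The $p_i$ have disjoint supports, and
$$\int a|\nabla p_i|^2=2\pi\,2^{-i}.$$
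Choose $\gamma\in C_c^\infty((-1,2)^2)$ equal to $1$ on $Y_0$, and put $f_0=\gamma-\sum p_i$. Then $f_0$ is bounded and $\int a|\nabla f_0|^2<\infty$. The supports of the $p_i$ cover at most one eighth of each $Y_k$, so the mean of $f_0$ over $Y_k$ is at least $7/8$.

To see that $f_0\in H_0^1(\Omega')$, let $k=k_i$. In each corner cell of $Y_k$, take the radial logarithmic cutoff that equals $1$ up to radius $r_{k+1}$ and vanishes beyond radius $r_k/6$. The sum $h_i$ of these cutoffs satisfies $\int|\nabla h_i|^2=8\pi$, and $h_i\to0$ a.e. The functions $(1-h_i)f_0$ are Lipschitz, vanish outside $\Omega'$, are bounded in $H^1$, and converge a.e. to $f_0$. Hence $f_0\in H^1_0(\Omega')$. If $\zeta\in C_c^\infty((0,1)^{N-2})$ has integral one, then $f_0\zeta\in W$ and $\ell(f_0\zeta)\ge7/8$.

Let $z\in W$ represent $\ell$ in the inner product of $W$. Then $0\ne z\in\mathcal N$, so $\overline P$ is not maximal monotone by Lemma 2.2.

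Finally, choose $u^*\in C_c^\infty(\Omega)$ with $\langle z,u^*\rangle\ne0$. It is the divergence of a bounded field, so after scaling it is normalized. For $u=V^{-1}u^*$ we have $\ell(u)=\langle z,u^*\rangle\ne0$. If $\lambda\ge1/A_i$, then $Q-Q_\lambda\ge\frac12A_iI$ over $Y_{k_i}$. Lemma 2.1 and (15) give
$$\Delta(\lambda)\ge c2^{-i}\ell_{k_i}(u)^2\ge c'2^{-i}$$
for large $i$. For $\lambda\in[1/A_{i+1},1/A_i]$ with $i$ large, we conclude that
$$\Delta(\lambda)\ge c'2^{-i-1}\ge4^{-i}\ge\theta(\lambda).\qquad\square$$

Our arguments do not identify the best exponents $\alpha$ and $\beta$ in (1). The assumption $p>2$ enters through (4), and we make no claim for functions $q$ that are only square integrable. The coefficients of Sections 4 and 5 are matrices, and we have not shown that scalar coefficients attain the lower bound in (1) on Lipschitz domains.
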